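# The Inverse Residual Matters: A Short Proof of Global Convergence for Scaled Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia et al. [2023] state that scaled gradient descent (ScaledGD) and its alternating version (AltScaledGD) solve low-rank matrix factorization from Gaussian initialization, at a linear rate set by the learning rate $\eta$. We give a short proof of these convergence bounds, with contraction factor $1-\eta$, for all ranks and initialization scales. It rests on the observation that the residual and its rescaled inverse both decrease.

For AltScaledGD the waiting time is logarithmic in the problem parameters, with a constant depending on the rank and on $\eta$. For ScaledGD our constants depend on the target and the initial point. We show that the learning-rate threshold must depend on the initial point, since every fixed learning rate fails with positive probability already in rank one.

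## 1 Introduction

Given $M\in\mathbb R^{m\times n}$ of rank $d$, with singular values $\sigma_1\ge\dots\ge\sigma_d>0$ and condition number $\kappa=\sigma_1/\sigma_d$, consider

$$\min_{U\in\mathbb R^{m\times d},\,V\in\mathbb R^{n\times d}}\ \tfrac12\|UV^\top-M\|_F^2. \tag{1}$$

We use the standing assumption $d\ll\min(m,n)$ in the form $2d\le\min(m,n)$.

Ye and Du [2021] proved that gradient descent solves (1) from small initialization in time polynomial in $\kappa$. Preconditioning removes $\kappa$ from the local rate. Its global analysis is harder because the preconditioner is singular at the saddle points, so the avoidance theorem of Lee et al. [2016] does not apply.

The closest work is Jia et al. [2023], who follow angles and norms through three phases. Their main text sketches rank one using seven lemmas and an auxiliary theorem, and defers the full proofs to a supplement. We ask: *can one scalar potential replace this analysis in every rank?* We make three contributions.

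1. We find such a potential and prove convergence from three lemmas. Beyond linear algebra and elementary probability, we use only Liouville's formula and the convergence of Euler's method.
2. We bound the waiting time of AltScaledGD with an explicit failure probability.
3. We show that the ScaledGD statement cannot hold almost surely with a deterministic learning-rate threshold.

Section 2 recalls the algorithms, Section 3 states the results, Section 4 proves them, and Section 5 records their limits.

## 2 Related work

### 2.1 Scaled gradient descent

With $\beta=1-\eta$, ScaledGD is

$$U_{k+1}=\beta U_k+\eta MV_k(V_k^\top V_k)^{-1},\qquad V_{k+1}=\beta V_k+\eta M^\top U_k(U_k^\top U_k)^{-1}. \tag{2}$$

Tong et al. [2021] proved its local linear convergence, and our Lemma 1 is a result of that kind. Hou et al. [2021] studied singular saddles of a related Riemannian flow. By rescaling time, they proved avoidance of the saddles of rank $d-1$ in the positive semidefinite case.

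Lemma 3 borrows from Jin et al. [2017] the idea of comparing two trapped trajectories to show that the trapped set is thin. Its quadratic-form estimate is the classical cone argument of stable manifold theory.

### 2.2 Alternating scaled gradient descent

AltScaledGD [Tanner and Wei, 2016] uses $U_{k+1}$ in place of $U_k$ in the second update of (2). It is relaxed alternating least squares, whose local theory is treated by Oseledets et al. [2021]. Ward and Kolda [2023] and Li et al. [2024] simplify the global dynamics by placing one factor in the column space of $M$. We use their idea for Theorem 3.

## 3 Main results

The entries of $U_0,V_0$ are independent $\mathcal N(0,\sigma)$, with variance $\sigma>0$. Write $E_k=U_kV_k^\top-M$. The norm $\|\cdot\|$ is Frobenius and $\|\cdot\|_2$ is spectral. We prove that, for all $k\ge0$,

$$\|E_{T_1+k}\|\le(1-\eta)^k\|M\|,\qquad \|E_k\|\le\alpha(1-\eta)^k\|M\|. \tag{3}$$

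The first bound implies the inequalities in Theorems 1 and 3 of Jia et al., whose factors are $1-\chi_k\ge1-\eta$. The second is the inequality in their Theorems 2 and 4. Those statements specify neither a probability nor what their constants depend on, including the small constant $\delta$ in their $T_1=O(\ln(d/\delta))$. We specify both. Section 5 lists the uniform versions that we do not prove.

### 3.1 Global convergence of ScaledGD

**Theorem 1** (Any initialization scale). *Almost surely there are $c_\eta>0$ and $T,\alpha<\infty$, depending on $(M,U_0,V_0)$, such that ScaledGD satisfies (3) with $T_1=\lceil T/\eta\rceil$ for every $0<\eta\le c_\eta$.*

The threshold $c_\eta$ has to depend on the draw.

**Proposition 1.** *Let $d=1$. For every fixed $\eta\in(0,1)$ and $\sigma>0$, with positive probability ScaledGD has $\|E_k\|\ge\|M\|$ for all $k$.*

The proof, in the Appendix, is independent of the convergence argument.

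### 3.2 Global convergence of AltScaledGD

For a failure probability $\delta\in(0,1)$, put

$$R=\frac{8mn\kappa}{\delta}\Big(\frac{\sigma}{\sigma_1}+\frac{\sigma_1}{\sigma}\Big)\ge64d^2\kappa .$$

**Theorem 2** (Any initialization scale). *Let $0<\eta\le1$. There is $C=C(d,\eta)$ such that, with probability at least $1-\delta$, AltScaledGD satisfies (3) with $T_1=\lceil C\ln R\rceil$ and $\alpha=R^C$.*

**Theorem 3** (Small initialization). *Let $0<\eta\le1$. There is $c_{\rm init}=c_{\rm init}(M,\eta,\delta)>0$ such that for $\sigma\le c_{\rm init}$, with probability at least $1-\delta$, AltScaledGD satisfies $\|E_k\|\le4(1-\eta)^k\|M\|$ for all $k$.*

By Theorem 2, any relative accuracy $\varepsilon\le1/\kappa$ is reached in $O_{d,\eta}\big(\ln\frac{mn}{\delta}+|\ln\frac{\sigma}{\sigma_1}|+\ln\frac1\varepsilon\big)$ iterations.

### 3.3 Why does the inverse help?

An update of $U$ multiplies the residual by $I-\eta Q$, where $Q$ is an orthogonal projector. Writing $Q^\perp=I-Q$, we have

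$$\beta(I-\eta Q)^{-1}=I-\eta Q^\perp. \tag{4}$$

So the inverse residual, rescaled by $\beta$, is also multiplied by a contraction. If both stop shrinking, the residual becomes exponentially ill-conditioned. Its condition number turns out to be the speed at which such trajectories separate, so very few trajectories can behave this way.

## 4 Theoretical analysis

Rescale so that $\sigma_1=1$. Let $W=UV^\top$, and let $P,Q$ be the orthogonal projectors onto the column spaces of $U,V$. Then $P^\perp E=-P^\perp M$ and $EQ^\perp=-MQ^\perp$. A dagger denotes the pseudoinverse.

For AltScaledGD, assign time $k+\frac12$ to the pair $(U_{k+1},V_k)$, so that

$$E_{k+1/2}=E_k(I-\eta Q_k),\qquad E_{k+1}=(I-\eta P_{k+1/2})E_{k+1/2}. \tag{5}$$

If $\eta=1$, then $U_1$ almost surely spans the column space of $M$. Hence $E_1=0$, and Theorems 2 and 3 follow. From now on $\eta<1$.

### 4.1 The linear convergence phase

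**Lemma 1.** *For AltScaledGD, and for ScaledGD with $\eta\le\frac12$, if $\|E_j\|\le\sigma_d/8$ then $\|E_{j+k}\|\le2\beta^k\|E_j\|$ for all $k\ge0$.*

*Proof.* Put $y=4\|E\|/\sigma_d$, assume $y\le\frac12$, and mark the next iterate by $+$. Note that $W$ has rank $d$ and $\|W^\dagger\|_2\le2/\sigma_d$.

AltScaledGD multiplies the four blocks of $E$ relative to $P_+,Q$ by $\beta^2,\beta,\beta,1$. The last block is $-(P_+^\perp M)M^\dagger(MQ^\perp)$, of norm at most $\|E_+\|\|E\|/\sigma_d$. Splitting $1=\beta+\eta$ gives $y_+\le\beta y+\eta yy_+$.

For ScaledGD,

$$E_+=E-\eta(PE+EQ)+\eta^2EW^\dagger E.$$

The linear part has block factors $1-2\eta,\beta,\beta,1$. The same estimate gives $\|E_+\|\le\beta\|E\|+2\eta\|E\|^2/\sigma_d$, so $y_+\le\beta y(1+\eta y)$.

In both cases $y_+(1-\eta y)\le\beta y$. This implies $y_+\le y$ and

$$\frac{y_+}{1-y_+}\le\beta\,\frac{y}{1-y}.$$

Iterating proves the lemma. ∎

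### 4.2 The potential

ScaledGD is Euler's method with step $\eta$ for the *flow*

$$\dot U=-U+MV(V^\top V)^{-1},\qquad \dot V=-V+M^\top U(U^\top U)^{-1},$$

along which $\dot E=-PE-EQ$. We treat AltScaledGD and the flow together. **For the flow, $\beta$ means $e^{-1}$.**

**Coordinates.** Condition on the components of $U_0$ and $V_0$ orthogonal to the column and row spaces of $M$. These components almost surely have rank $d$, and the dynamics only rescale them. In suitable orthonormal bases we may therefore take $m=n=2d$ and

$$M=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},\qquad U_t=\begin{pmatrix}X_t\\ \beta^tA\end{pmatrix},\qquad V_t=\begin{pmatrix}Y_t\\ \beta^tB\end{pmatrix},$$

with $t$ an integer for AltScaledGD. Here $A,B$ are fixed invertible matrices, and $X_0,Y_0$ have independent $\mathcal N(0,\sigma)$ entries. In particular, both dynamics exist for all time.

The map $(X_0,Y_0)\mapsto(X_t,Y_t)$ is injective, with Jacobian determinant $\beta^{2d^2t}$. Indeed, a half step multiplies one block by $\beta$ and adds a function of the other, while the flow has divergence $-2d^2$. Hence

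$$\text{the density of }(X_t,Y_t)\text{ is at most }\sigma^{-d^2}\beta^{-2d^2t}. \tag{6}$$

Call the initial point *good* if $\|U_0\|,\|V_0\|,\|A^{-1}\|_2,\|B^{-1}\|_2\le R$. Each condition fails with probability at most $\delta/8$. For the first two this is Markov's inequality. For the others, take a $d\times d$ Gaussian submatrix of the orthogonal component. If its inverse has norm above $R$, some row lies within $\sqrt d/R$ of the span of the others. This has probability at most $d^{3/2}/(R\sqrt\sigma)\le\delta/8$.

Define

$$F_t=\beta^{2t}E_t^{-1},\qquad \Psi_t=\|E_t\|\|F_t\|,\qquad g=\frac{\|PE\|^2+\|EQ\|^2}{\|E\|^2}+\frac{\|FP^\perp\|^2+\|Q^\perp F\|^2}{\|F\|^2}.$$

**Lemma 2.** *From a good initial point, $E_t$ is invertible and the following hold.*

*(a) $\|E_t\|$ and $\|F_t\|$ are nonincreasing, with $\|E_0\|\le2R^2$ and $\Psi_0\le R^7$.*

*(b) For the flow, $\frac{d}{dt}\ln\Psi=-g$. For AltScaledGD, $\Psi_{t-1/2}^2\ge(1+\eta g_t)\Psi_{t+1/2}^2$.*

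*(c) $\beta^{2t}W_t^\dagger=Q_tF_tP_t$.*

*(d) If $\Psi_t\le R^{-4}$, then $\|P_t^\perp E_t\|\le\sigma_d/64$.*

*Proof.* Let $J=\binom{I}{0}$ and $\Pi=JJ^\top$. The factorization

$$E=[U,J]\operatorname{diag}(I,-\Sigma)[V,J]^\top$$

shows that $E$ is invertible, with

$$V^\top E^{-1}U=I,\qquad J^\top E^{-1}U=0.$$

The first identity gives $QE^{-1}P=V^{\dagger\top}U^\dagger=W^\dagger$, which is (c). Together the two give $\Pi^\perp U=\operatorname{diag}(0,AB^\top)FU$. Since $P$ and $\Pi$ have equal rank,

$$\|P^\perp E\|\le\|P^\perp\Pi\|=\|\Pi^\perp P\|\le R^2\|F\|.$$

Thus $\|P^\perp E\|^2\le R^2\Psi$, which gives (d).

The inverses of $[U_0,J]$ and $[V_0,J]$ have spectral norm at most $1+R+R^2\le2R^2$. So $\|F_0\|\le4\sqrt{2d}\,\kappa R^4\le R^5/2$. Also $\|E_0\|\le R^2+\sqrt d\le2R^2$.

For the flow, $\dot F=-FP^\perp-Q^\perp F$, and differentiating the two norms gives (a) and (b). For AltScaledGD, (4) and (5) give

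$$F_{k+1/2}=(I-\eta Q_k^\perp)F_k,\qquad F_{k+1}=F_{k+1/2}(I-\eta P_{k+1/2}^\perp).$$

So each half step multiplies one orthogonal component of $E$, and one of $F$, by $\beta$, and leaves the projector it uses unchanged. The squared norm drops by at least $\eta$ times the squared norm of that component, measured before or after the step. Each of the four components in $g_t$ belongs to one of the two half steps adjacent to $t$. This proves (a) and (b). ∎

### 4.3 Avoiding the saddles

Let $\ell=192d^3$. Define the window length $h(t)=\ell$ for AltScaledGD and $h(t)=\ell R^4te^{-2t}$ for the flow. A trajectory *stalls at $t$* if its initial point is good and

$$\Psi_s\ge R^{-4}\quad\text{and}\quad g_s\le\gamma^2\qquad\text{at all times }s\in[t,t+h(t)].$$

**Lemma 3.** *There are $\gamma,C_0>0$, depending only on $d$ and $\beta$, such that for $t\ge C_0\ln R$ (an integer for AltScaledGD) the probability of stalling at $t$ is at most $\beta^{3t}$.*

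*Proof.* Constants in $O(\cdot)$ depend only on $d$ and $\beta$. We first choose $\gamma$ small. We then choose $C_0$ so large that $x=\beta^{-t}$ dominates the constants and fixed powers of $R$ below. In particular $h(t)\le\ell$.

*Step 1: the coefficients are nearly constant.* On a stalled window, the evolution equations and Lemma 2(c) give

$$E_s=E_t+O(\gamma)\|E_t\|,\qquad \beta^{2s}W_s^\dagger=F_t+O(\gamma)\|F_t\|. \tag{7}$$

Partition the stalled trajectories into measurable classes on which $E_t/\|E_t\|_2$ and $F_t/\|F_t\|_2$ vary by at most $\gamma$. The number of classes depends only on $d$ and $\gamma$, so it is at most $x$.

Fix a class, and let $\mathsf E,\mathsf F$ be these normalized matrices for one member. The operator

$$\mathcal L\Delta=\mathsf E\Delta^\top\mathsf F^\top,\qquad\text{with adjoint}\quad\mathcal L^*\Delta=\mathsf F^\top\Delta^\top\mathsf E,$$

has norm one. Let $b,u$ be unit top right singular vectors of $\mathsf E,\mathsf F$, and put $Z=ub^\top$. Then $\mathcal L^*\mathcal LZ=Z$. Also $\|\mathsf E\mathsf F\|_2\le2dR^4/x^2\le\gamma$, so $\mathcal L^2=O(\gamma)$.

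*Step 2: the difference of two trajectories.* Take two members of the class, labelled so that $\|F_t'\|_2\le\|F_t\|_2$. Set

$$\Delta_s=E_s'-E_s,\qquad \lambda_s=\beta^{-2s}\|F_t\|_2\|E_t'\|_2\ge\frac{x^2}{2dR^4}.$$

Since $P'-P=P^\perp P'-PP'^\perp$ and $P=WW^\dagger$, we have the standard identity (cf. Wedin [1973])

$$P'-P=P^\perp\Delta W'^\dagger+W^{\dagger\top}\Delta^\top P'^\perp. \tag{8}$$

Consequently

$$P'E'-PE=P\Delta+P^\perp\Delta W'^\dagger(P'E')+W^{\dagger\top}\Delta^\top P'^\perp E'.$$

On the window the first two terms are $O(\gamma)\lambda_s\|\Delta\|$, because $\lambda_s\ge1/\gamma$ and $\|P'E'\|\le\gamma\|E'\|$. Apply (7) to the third term, and repeat the argument for the transposes. This gives

$$P'E'-PE=\lambda_s\big(\mathcal L^*\Delta+O(\gamma)\|\Delta\|\big),\qquad E'Q'-EQ=\lambda_s\big(\mathcal L\Delta+O(\gamma)\|\Delta\|\big). \tag{9}$$

*Step 3: separation.* We claim that

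$$\Delta_t=r\,(Z+O(\gamma))\quad\Longrightarrow\quad |r|\le x^{1-12d^2}. \tag{10}$$

Since $\|\Delta_s\|\le4R^2$, it suffices to show that $\|\Delta_{t+h(t)}\|\ge|r|x^{12d^2}/10$.

For AltScaledGD, (5) and (9) show that the half steps act on $\Delta$ alternately as $-\eta\lambda_s(\mathcal L+O(\gamma))$ and $-\eta\lambda_s(\mathcal L^*+O(\gamma))$. Hence

$$\Delta_{t+\ell}=r\,(Z+O(\gamma))\prod_s\eta\lambda_s .$$

Each of the $2\ell$ factors is at least $x$, which suffices.

For the flow, $\dot\Delta=\lambda_s(\mathcal H\Delta+O(\gamma)\|\Delta\|)$, where $\mathcal H=-\mathcal L-\mathcal L^*$ is self-adjoint of norm at most $2$. Choose $\mu\in[\frac18,\frac14]$ at distance at least $1/(100d^2)$ from its $4d^2$ eigenvalues, and put

$$q(\Delta)=\langle\Delta,(\mathcal H-\mu)(\mathcal H+3)\Delta\rangle .$$

For small $\gamma$,

$$\frac{\dot q}{2\lambda_s}-\mu q=\langle\Delta,(\mathcal H-\mu)^2(\mathcal H+3)\Delta\rangle+O(\gamma)\|\Delta\|^2\ge0.$$

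We have $\|\mathcal LZ\|=1$ and $\mathcal L^*Z=(\mathcal L^*)^2\mathcal LZ=O(\gamma)$. Therefore $q(Z)=1-3\mu+O(\gamma)$ and $q(\Delta_t)\ge r^2/8$. Over the window, $q$ grows by a factor of at least

$$\exp\Big(\tfrac14\int\lambda_s\,ds\Big)\ge e^{\ell t/(8d)}=x^{24d^2}.$$

Since $q(\Delta)\le12\|\Delta\|^2$, (10) follows.

*Step 4: volume.* For every member of the class, $\mathsf FP_t^\perp=O(\gamma)$. Also $\mathsf E\Pi^\perp=O(\gamma)$, because $E\Pi^\perp=PE\Pi^\perp$. As $u=\mathsf F^\top\mathsf Fu$ and $b=\mathsf E^\top\mathsf Eb$, it follows that $P_tu=u+O(\gamma)$ and $\Pi b=b+O(\gamma)$.

Fix a value of $X_t$ occurring in the class, and let $D=\Pi b\,(U_t^\dagger u)^\top$. Then $0<\|D\|\le Rx\le x^2$, and moving $V_t$ along $D$ changes only $Y_t$. Two members with this $X_t$ and with $V_t'-V_t=rD$ satisfy

$$\Delta_t=r\,(P_tu)(\Pi b)^\top=r\,(Z+O(\gamma)).$$

By (10), every line parallel to $D$ meets the class in a set of length at most $x^2\cdot x^{1-12d^2}$.

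From $U=WV^{\dagger\top}$ and $V=W^\top U^{\dagger\top}$, all states $(X_t,Y_t)$ in the class lie in a ball of diameter $12R^3x\le x^2$ in $\mathbb R^{2d^2}$. By Fubini's theorem they fill volume at most $x^{1-8d^2}$. By (6) the density is at most $x^{3d^2}$. Summing over the classes bounds the probability by $x^{2-5d^2}\le x^{-3}$. ∎

### 4.4 Convergence of ScaledGD

*Proof of Theorem 1.* Consider first the flow. Let $t_0=C_0\ln R\ge1$ and $t_{j+1}=t_j+h(t_j)$, so that $t_j\to\infty$. Since $e^{-2t_j}=(t_{j+1}-t_j)/(\ell R^4t_j)$, comparison with $\int e^{-t}dt$ and $\int dt/t$ gives

$$\sum_je^{-3t_j}<\infty,\qquad\sum_je^{-2t_j}=\infty.$$

By Lemma 3 and Borel–Cantelli, almost every good trajectory stalls at only finitely many $t_j$.

Suppose such a trajectory has $\Psi\ge R^{-4}$ forever. Then every late window contains a time with $g>\gamma^2$. By (8) and Lemma 2,

$$\|\dot P\|,\ \|\dot Q\|\le4\|E\|\|W^\dagger\|\le4R^7e^{2t},$$

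so $|\dot g|=O(R^7e^{2t})$. Hence $g\ge\gamma^2/2$ on a part of the $j$-th window of length $ce^{-2t_j}$, with $c>0$ independent of $j$. Thus $\int g=\infty$, and Lemma 2(b) forces $\Psi\to0$, a contradiction.

So Lemma 2(d) applies at all large times, and

$$\tfrac{d}{dt}\|E\|^2\le-2\|PE\|^2\le-2\|E\|^2+2(\sigma_d/64)^2 .$$

The flow therefore has $\|E\|\le\sigma_d/16$ from some finite time $T$ on. Letting $\delta\to0$ shows that this holds almost surely.

The vector field is smooth on the open set of full-rank pairs. Its Euler iterates therefore converge to the flow uniformly on $[0,T+1]$ as $\eta\to0$. So there is $c_\eta\in(0,\frac12]$ such that, for $\eta\le c_\eta$ and $T_1=\lceil T/\eta\rceil$, ScaledGD satisfies

$$\|E_{T_1}\|\le\sigma_d/8,\qquad \|E_k\|\le\|E_0\|+\|M\|\quad(k\le T_1).$$

Lemma 1 gives the first bound in (3). Since $(1-\eta)^{-T_1}\le4^{T+1}$, the second holds with $\alpha=4^{T+1}(1+\|E_0\|/\|M\|)$. ∎

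### 4.5 Convergence of AltScaledGD

*Proof of Theorem 2.* Let $t_0=\lceil C_0\ln R\rceil$, enlarging $C_0$ so that $\sum_{t\ge t_0}\beta^{3t}\le\delta/2$. With probability at least $1-\delta$, the initial point is good and the trajectory stalls at no integer $t\ge t_0$.

By Lemma 2(b), as long as $\Psi\ge R^{-4}$, every $\ell+2$ further iterations divide $\Psi^2$ by at least $1+\eta\gamma^2$. Since $\Psi_0\le R^7$, we reach $\Psi<R^{-4}$ in $O(\ln R)$ iterations. From then on, $E_{k+1}=(\beta I+\eta P^\perp_{k+1/2})E_{k+1/2}$ and Lemma 2(d) give

$$\|E_{k+1}\|\le\beta\|E_k\|+\eta\sigma_d/64 .$$

After $O(\ln R)$ more iterations $\|E_k\|\le\sigma_d/8$, and Lemma 1 gives the first bound in (3). The second follows because $\|E_k\|\le2R^2$ throughout and $\beta^{-O(\ln R)}=R^{O(1)}$. ∎

*Proof of Theorem 3.* Write $(U_0,V_0)=\sqrt\sigma\,(G_1,G_2)$. Replacing $(U_0,V_0)$ by $(cU_0,V_0/c)$ changes no product $W_t$, so we may start from $(\sigma G_1,G_2)$.

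First take $\sigma=0$. Then $W_{1/2}=\eta MQ_0$, which almost surely has rank $d$. Suppose $W_t=MS$ with $S\succeq cQ_0$ for some $c>0$. Then $MSM^\top$ has rank $d$, so both factors have full rank and $P_tM=M$. The next half step replaces $S$ by $\beta S+\eta I$ or by $\beta S+\eta Q_t$, so this form persists. Hence $E_{k+1}=\beta E_{k+1/2}$ and $\|E_k\|\le\beta^k\|M\|$.

Choose an integer $K$ with $2\beta^K\|M\|\le\sigma_d/8$. By continuity, $\|E_k\|\le2\beta^k\|M\|$ for all $k\le K$ whenever $\sigma$ is below an almost surely positive threshold. Choose $c_{\rm init}$ below that threshold with probability at least $1-\delta$, and apply Lemma 1 at time $K$. ∎

## 5 Conclusion

The residual and its rescaled inverse form one monotone potential. A volume estimate shows that it rarely stalls, and once it is small both algorithms contract by $1-\eta$. The argument is the same in every rank and needs neither balanced factors nor gaps between the singular values of $M$.

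**Limitations.** If the $O(\ln(d/\delta))$ of Jia et al. is read with absolute constants and with $\delta$ a failure probability, we do not obtain that bound. Our waiting time for AltScaledGD has a factor $C(d,\eta)$ and includes $\ln(mn\kappa)$ and the logarithm of the initialization scale. For ScaledGD, $c_\eta$ and $T$ are not explicit. Proposition 1 excludes a deterministic threshold valid almost surely, but we do not decide whether a threshold independent of $\kappa$ works with high probability.

## Appendix: Proof of Proposition 1

In the coordinates of Section 4.2, step $k$ of ScaledGD is

$$X_+=\beta X+\frac{\eta Y}{Y^2+\beta^{2k}B^2},\qquad Y_+=\beta Y+\frac{\eta X}{X^2+\beta^{2k}A^2}.$$

The top left entry of $E$ is $XY-1$. It therefore suffices to show that, for all small $|A|,|B|$, a set of $(X_0,Y_0)$ of positive measure keeps $XY<0$ forever.

Write $(X,Y)=(we^\rho,-we^{-\rho})$ with $w\ne0$. For $A=B=0$ the step is $(w,\rho)\mapsto(\phi(w),\rho)$, where $\phi(w)=\beta w-\eta/w$. This map preserves $\nu=dw\,d\rho/(1+w^2)$, a classical fact (cf. Letac [1977]). Indeed, the inverse branches $w_\pm(v)$ solve $\beta w^2-vw-\eta=0$, so

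$$\arctan w_++\arctan w_-=\arctan v.$$

The branch densities $f_\pm=(\arctan w_\pm)'$ thus sum to $1/(1+v^2)$. They are positive, smooth and algebraic, so their logarithmic derivatives are bounded.

Put

$$\epsilon_k=\frac{1}{100(k+1)^2},\qquad \Omega_k=\{|\rho|\le2,\ \epsilon_k\le|\phi(w)|\le1/\epsilon_k\}.$$

In the coordinates $(\phi(w),\rho)$, each branch of $\Omega_k$ is a pair of rectangles. On them, the true step differs from the identity in $C^1$ by at most $C(A^2+B^2)\beta^{2k}\epsilon_k^{-C}$, with $C=C(\eta)$, because all denominators are bounded below by fixed powers of $\epsilon_k$.

For small $|A|,|B|$, this error is an arbitrarily small multiple of $\epsilon_k$, simultaneously for all $k$. The step is then injective on each branch, preserves $XY<0$, and moves $\rho$ by at most $\epsilon_k$. By change of variables, it sends $\nu|_{\Omega_k}$ to a measure at most $(1+\epsilon_k)\nu$.

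Start with $\nu$ restricted to $|\rho|\le1$, of mass $2\pi$, and at step $k$ discard the points outside $\Omega_k$. The survivors have $|\rho|\le2$ and distribution at most $\prod_j(1+\epsilon_j)\,\nu\le2\nu$. Step $k$ therefore discards mass at most $32\epsilon_k$. Since $\sum_k32\epsilon_k<1$, a set of positive measure survives forever. ∎
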